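# Number of closed-loop modes needed to solve the Inverse Optimal Control problem on a generic linear network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many closed-loop modes an optimal trajectory must excite for the Inverse Optimal Control (IOC) problem to be solvable. The setting is an infinite horizon linear quadratic regulator with known, possibly sparse dynamics, known diagonal input weights and unknown positive diagonal state weights. The graph of the plant is connected, and each state has a self-loop and is reachable from an input. For a set $S$ of states, let $\rho(S)$ be the largest number of vertex-disjoint paths from the inputs to $S$. For generic plant parameters and weights, every trajectory that excites $r$ modes, whichever they are, leaves an ambiguity of dimension exactly $\max_S(|S|-r\rho(S))$. The weights are therefore recovered if and only if $|S|\le r\rho(S)$ for all $S$. This holds for the soft-constrained method, and for the hard-constrained method under its convergence condition. The same graph quantities show which individual weights are recovered, and at what exponential rates information is lost when observation starts late.

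## I. Introduction

Inverse Optimal Control (IOC) seeks the cost function for which an observed motion is optimal. The problem goes back to Kalman [1]. Two standard methods minimise a residual of the necessary conditions of optimality. The soft-constrained method [2], [3] penalises errors in both the costate equation and the stationarity condition. The hard-constrained method [4] enforces the costate equation exactly. Either method can fail when the observed trajectory is too simple.

Islam, Herrmann and Carrasco [5] studied this failure for linear plants with unknown diagonal state weights. For two states and one input, they proved that a trajectory confined to one real closed-loop mode does not determine the weights. They also observed numerically that the soft-constrained method succeeds on an under-damped trajectory, which contains two modes. This raises a question about larger plants: *how many modes are needed, and does it matter which ones are excited?*

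Existing results give rank tests for a particular data set, or use data that span the state space. Rank tests appear in [4], [5], [6], and [6] also has a counting bound on the observation length. The costs compatible with a completely known feedback law are described in [7]. The finite horizon uniqueness results in [8], [9] include conditions based on $n$ linearly independent observed states, where $n$ is the order of the plant. For discrete-time receding horizon control, [10] shows that the number of observations times the number of inputs must be at least the number of unknowns. With $m$ inputs and $r$ modes, the analogous count here is $rm\ge n$. None of these works relates the required excitation to the interconnection structure.

This paper gives the exact answer for generic networks with self-loops (Assumption 2). The required number of modes is

$$r^\star=\max_{S\neq\emptyset}\left\lceil \frac{|S|}{\rho(S)}\right\rceil ,$$

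and any $r^\star$ modes will do. It equals $\lceil n/m\rceil$ for dense plants, but a bottleneck can make it much larger. It also matters for trajectories that excite every mode, because the $r^\star$-th slowest mode sets the conditioning of the IOC problem on late data.

The proof uses several known ideas. Disjoint paths govern the generic rank of a transfer matrix [11] and the identifiability of network dynamics [12]. Stacking matrices whose columns carry independent generic multipliers produces a union of matroids, as in rigidity theory [13]. That fact does not apply directly here. The multipliers are entries of optimal closed-loop eigenvectors, tied together by the Riccati equation, and a sparse plant may have far fewer parameters than there are multipliers. Instead, we construct one plant whose modes concentrate on prescribed groups of states. The construction perturbs a diagonal matrix, as is done in structured inverse eigenvalue problems [14]. A monodromy argument, modelled on the uniform position principle [15], then transfers the conclusion to every set of modes of a generic plant.

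Section II contains the preliminaries. Section III treats arbitrary controllable Linear Time Invariant (LTI) plants, and Section IV proves the exact result for generic networks. Examples are given in Section V and conclusions in Section VI.

## II. Preliminaries

The transpose, conjugate transpose and spectrum of a matrix $X$ are $X^T$, $X^\dagger$ and $\boldsymbol\lambda(X)$. Its submatrix with rows $B$ and columns $K$ is $X_{B,K}$. Inequalities between vectors are entrywise. We write $f\asymp g$ if $\gamma_1g\le f\le\gamma_2g$ for some positive constants $\gamma_1,\gamma_2$.

In the terminology of [5], the primary problem is

$$
\begin{aligned}
&\underset{u}{\text{minimize}} && \tfrac12\int_0^\infty (x^TDx+u^TEu)\,dt\\
&\text{subject to} && \dot x=Mx+Nu,\qquad x(0)=x_0\ne0,
\end{aligned}\tag{1}
$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$.

**Assumption 1.** The matrices $M$, $N$ and $E$ are known, and $E$ is diagonal and positive definite. The state weight is $D=\operatorname{diag}(c)$, where $c>0$ is unknown.

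We take $E=I$. This is achieved by rescaling the inputs, which preserves the zero pattern of $N$ and changes the residuals below only by bounded factors. The pair $(M,N)$ is assumed controllable in Sections II and III. In Section IV this property is shown to be generic.

The optimal control is $u=-N^T\Pi x$, where $\Pi$ is the stabilising solution of $M^T\Pi+\Pi M+D-\Pi NN^T\Pi=0$. The costate is $\Pi x$ and the closed-loop matrix is $\bar M=M-NN^T\Pi$. The *number of excited modes* is

$$r=\dim\operatorname{span}\{x(t):t\ge0\}.\tag{2}$$

It can be read from the data as the rank of $\int xx^Tdt$ over any interval. An eigenvalue of $\bar M$ is *excited* if it belongs to the restriction of $\bar M$ to this span.

### A. Soft-constrained method

On a window $[t_0,t_0+\tau]$, with $t_0\ge0$ and fixed $\tau>0$, this method minimises

$$\int_{t_0}^{t_0+\tau}\left(\|\dot p+M^Tp+\operatorname{diag}(x)\hat c\|^2+\|u+N^Tp\|^2\right)dt\tag{3}$$

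over $\hat c$ and $p(\cdot)$. Put $\delta=\hat c-c$ and $q=p-\Pi x$. Minimisation over the costate leaves

$$\delta^TW_s\delta=\inf_q\int_{t_0}^{t_0+\tau}\left(\|\dot q+M^Tq+\operatorname{diag}(x)\delta\|^2+\|N^Tq\|^2\right)dt.\tag{4}$$

The right-hand side is a squared distance to a linear subspace, so it is a quadratic form in $\delta$.

### B. Hard-constrained method

This method sets $p(t)=L(t)\hat c$, where

$$L(t)=\int_t^\infty e^{M^T(s-t)}\operatorname{diag}(x(s))\,ds,\tag{5}$$

and minimises $\int_{t_0}^\infty\|u+N^Tp\|^2dt$. The integral (5) can diverge [5]. The method will only be considered under the convergence condition

$$\operatorname{Re}(\mu+\lambda)<0\quad\text{for all }\mu\in\boldsymbol\lambda(M)\text{ and all excited }\lambda.\tag{6}$$

Integrating the derivative of $e^{M^T(s-t)}\Pi x(s)$ then gives $L(t)c=\Pi x(t)$. Hence the objective equals

$$\delta^TW_h\delta=\int_{t_0}^\infty\|N^TL(t)\delta\|^2dt.\tag{7}$$

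The solution sets of the two methods are $c+\ker W_s$ and $c+\ker W_h$. The IOC problem is called *solvable* by a method if the corresponding kernel is zero. Since $c>0$, a sign constraint on $\hat c$ would not affect solvability.

### C. Graph of the plant

Each entry of $M$ and $N$ is either fixed at zero or free. The directed graph $\mathcal G$ has the states $\mathcal X=\{1,\dots,n\}$ and the inputs $\mathcal U$ as vertices. It has an edge $l\to i$ when $M_{il}$ is free, and an edge from input $k$ to state $i$ when $N_{ik}$ is free.

A *linking* from $K\subseteq\mathcal U$ onto $B\subseteq\mathcal X$ is a family of vertex-disjoint paths whose first vertices form $K$ and whose last vertices form $B$. The set $B$ is *linked* if such a family exists for some $K$. Let $\rho(S)$ be the size of a largest linked subset of $S$. For $A\subseteq\mathcal X$, define

$$\nu_r(A)=\max_{S\subseteq A}\big(|S|-r\rho(S)\big),\qquad \kappa_r(A)=|A|-\nu_r(A),\tag{8}$$

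where $S=\emptyset$ is allowed. We write $\nu_r$ and $\kappa_r$ when $A=\mathcal X$. Two classical facts are needed.

1. By Menger's theorem, $\rho(S)$ is the least size of a vertex set that meets every path from $\mathcal U$ to $S$. This set may contain inputs and members of $S$.
2. The linked sets are the independent sets of a matroid with rank function $\rho$ [16]. By the matroid union theorem [17, Ch. 42], $\kappa_r(A)$ is the largest total size of $r$ pairwise disjoint linked subsets of $A$.

If every state is reachable from an input, the least $r$ with $\nu_r=0$ is

$$r^\star=\max_{\emptyset\ne S\subseteq\mathcal X}\left\lceil |S|/\rho(S)\right\rceil\le n.\tag{9}$$

**Remark 1.** These numbers can be computed in polynomial time. Take $r$ copies of $\mathcal G$, and for each state $i$ add a terminal vertex that receives an edge from every copy of $i$. By the second fact, $\kappa_r$ is the largest number of vertex-disjoint paths from the inputs to the terminals. This is a maximum flow problem.

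## III. Solvability of the IOC problem for a general LTI primary problem

### A. A necessary condition

The first result requires no genericity and allows repeated eigenvalues. It applies to every IOC method, because it produces different costs with the same optimal trajectory.

**Theorem 1.** *Let Assumption 1 hold, let $(M,N)$ be any controllable pair with the zero pattern of $\mathcal G$, and let the optimal trajectory excite $r$ modes. There is a subspace of dimension at least $\nu_r$ such that, for every $\delta$ in it with $c+\delta>0$, the same trajectory is optimal for the weights $c+\delta$.*

*Proof:* Choose $S$ attaining $\nu_r$, and a set $C$ of $\rho(S)$ vertices that meets every path from $\mathcal U$ to $S$. Let $Y$ consist of the vertices from which some path, possibly of length zero, reaches $S$ without meeting $C$. Then $Y$ contains no input, $S\subseteq Y\cup C$, and every edge ending in $Y$ starts in $Y\cup C$.

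Let $\mathcal F$ be the span of the scalar functions $x_1(\cdot),\dots,x_n(\cdot)$. It has dimension $r$ and is closed under differentiation. Consider the equations

$$\dot q+M^Tq+\operatorname{diag}(x)\delta=0,\qquad N^Tq=0,\tag{10}$$

with $\delta$ supported on $S$, with $q_i\in\mathcal F$ for $i\in Y$, and with $q_i=0$ otherwise. There are $|S|+r|Y|$ scalar unknowns.

System (10) has one $\mathcal F$-valued equation for each vertex. The equation at a vertex outside $Y\cup C$ holds trivially. There are thus at most $r|Y|+r|C|$ scalar constraints, and the solution space has dimension at least $|S|-r|C|=\nu_r$. If $\delta=0$, controllability forces $q=0$. The vectors $\delta$ therefore form a space of the same dimension.

For such a $\delta$, the costate $\Pi x+q$ and the original pair $(x,u)$ satisfy the minimum principle for $c+\delta$, and all of them decay exponentially. When $c+\delta>0$, the decaying solutions of the Hamiltonian system are exactly the optimal ones. ∎

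### B. Modal form of the two methods

Let $G(s)=(sI-M)^{-1}N$. For an eigenpair $(\lambda_j,v_j)$ of $\bar M$ with $\lambda_jI+M$ invertible, define

$$\Gamma_j=G(-\lambda_j)^T\operatorname{diag}(v_j)\in\mathbb C^{m\times n}.\tag{11}$$

**Lemma 1.** *Suppose that $x(t)=\sum_{j=1}^rv_je^{\lambda_jt}$, where the $\lambda_j$ are distinct and every $\lambda_jI+M$ is invertible. Then*

$$\delta^\dagger W_s\delta\asymp\sum_{j=1}^re^{2\operatorname{Re}(\lambda_j)t_0}\|\Gamma_j\delta\|^2,\tag{12}$$

*with constants independent of $t_0\geq0$ and $\delta\in\mathbb C^n$. Under (6), the same holds for $W_h$.*

*Proof:* Since the data are real, (4) and (7) extend to complex $\delta$ and $q$, with $\delta^\dagger$ in place of $\delta^T$. The function

$$q_\delta(t)=-\sum_je^{\lambda_jt}(\lambda_jI+M^T)^{-1}\operatorname{diag}(v_j)\delta$$

solves the first equation in (10). Put $\beta_j=e^{\lambda_jt_0}\Gamma_j\delta$ and $b(t)=\sum_j\beta_je^{\lambda_jt}$, so that $N^Tq_\delta(t_0+t)=b(t)$. Subtracting $q_\delta$ from $q$ in (4) gives

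$$\delta^\dagger W_s\delta=\inf_y\int_0^\tau\left(\|\dot y+M^Ty\|^2+\|N^Ty+b\|^2\right)dt.$$

This is a Hermitian form in $\beta=(\beta_1,\dots,\beta_r)$ that does not depend on $t_0$. It suffices to show that it is positive definite.

Suppose that it vanishes at $\beta$. Along a minimising sequence, variation of constants shows that $y(t)-e^{-M^Tt}y(0)\to0$ uniformly. Thus $b$ is an $L^2$ limit of functions $N^Te^{-M^Tt}\eta$. These form a finite-dimensional space, so $b$ is one of them. Their exponents lie in $-\boldsymbol\lambda(M)$ and differ from every $\lambda_j$. Hence $\beta=0$.

Under (6), direct integration gives $L(t)\delta=q_\delta(t)$. Therefore $\delta^\dagger W_h\delta=\int_0^\infty\|b\|^2dt$, which is also positive definite in $\beta$. ∎

**Remark 2.** Under (6), Lemma 1 gives the two methods the same kernel. This disagrees with [5, Lemma 4(ii)], where the hard-constrained method fails at particular initial states of an under-damped system. The test used there is the linear independence of the real and imaginary parts of $x_a(M+(\sigma+\mathrm i\omega)I)^{-1}N$. In that expression, $x_a=(x_{1,0}-\mathrm ix_{2,0})\operatorname{diag}(1,\mathrm i)$. The initial state thus contributes only a non-zero scalar factor, which cannot affect the test. The discrepancy arises in the expansion of the two parts in [5, (51), (52)].

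## IV. Solvability of the IOC problem for a generic network

**Assumption 2.** Every diagonal entry of $M$ is free, every state is reachable from an input, and $\mathcal G$ is connected when edge directions are ignored.

Let $\theta$ collect the free entries of $M$ and $N$ together with the weights $c$. The main result shows that the obstruction in Theorem 1 is generically the only one.

**Theorem 2.** *Under Assumptions 1 and 2, there is a non-zero real polynomial $\pi$, depending only on $\mathcal G$, such that the following statements hold for every real $\theta$ with $c>0$ and $\pi(\theta)\neq0$.*

*(i) The pair $(M,N)$ is controllable, $\bar M$ has distinct eigenvalues, and none of them lies in $-\boldsymbol\lambda(M)$. For any $r$ distinct closed-loop modes and any $A\subseteq\mathcal X$, the columns indexed by $A$ of*

$$\Gamma^{(r)}=\begin{bmatrix}\Gamma_1^T&\cdots&\Gamma_r^T\end{bmatrix}^T\tag{13}$$

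*have rank $\kappa_r(A)$.*

*(ii) For every initial state that excites $r$ modes, and every window,*

$$\dim\ker W_s=\max_{S\subseteq\mathcal X}\big(|S|-r\rho(S)\big).$$

*In particular, the IOC problem is solvable by the soft-constrained method if and only if $r\ge r^\star$. Under (6), the same conclusions hold for the hard-constrained method.*

The proof takes three lemmas. In them $\theta$ is allowed to be complex, and transposes are not conjugated. The pair $(x,-p)$ evolves according to the matrix

$$\mathcal H=\begin{bmatrix}M&NN^T\\ D&-M^T\end{bmatrix}.$$

A Schur complement gives the return difference form of its characteristic polynomial,

$$\chi_\theta(s)=\det(sI-M)\det(sI+M)\det\!\big(I+G(-s)^TDG(s)\big),\tag{14}$$

which is even in $s$. For an eigenvalue $\lambda_j$ of $\mathcal H$, define $\Gamma_j$ by (11), where $v_j$ is the upper half of an eigenvector. This agrees with the earlier definition, since an eigenvector $v_j$ of $\bar M$ gives the eigenvector $(v_j,-\Pi v_j)$ of $\mathcal H$.

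Let $\mathcal X_k$ be the set of states reachable from input $k$. Assumption 2 has the following consequence.

**(P)** The sets $\mathcal X_k$ cover $\mathcal X$, and any two of them are joined by a chain of such sets in which consecutive members intersect.

Indeed, an edge that starts at input $k$ or in $\mathcal X_k$ ends in $\mathcal X_k$. If these sets split into two families with disjoint unions, $\mathcal G$ would be disconnected.

### A. The modes are interchangeable

Let $\Omega$ be the set of complex $\theta$ for which $\mathcal H$ has $2n$ distinct eigenvalues, none of them in $\boldsymbol\lambda(M)$. Define

$$\mathcal Z=\Big\{(\theta,\lambda_1,\dots,\lambda_n):\ \theta\in\Omega,\ \chi_\theta(s)=\prod_{j=1}^n(s^2-\lambda_j^2)\Big\}.$$

We use repeatedly that removing a proper analytic subset from a connected complex manifold leaves it connected.

**Lemma 2.** *Under Assumption 2, $\Omega$ is the complement of the zero set of a non-zero polynomial, and $\mathcal Z$ is a connected complex manifold.*

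*Proof:* Define $\Omega_0$ and $\mathcal Z_0$ in the same way, but require only that the eigenvalues be distinct. The set $\Omega_0$ contains the point $\theta^0$ given by $M=\operatorname{diag}(1,\dots,n)$, $N=0$ and $c=0$. It is the complement of the zero set of a discriminant, so it is connected, and $\mathcal Z_0$ is a finite covering of it. To show that $\mathcal Z_0$ is connected, we realise every signed permutation of $(1,\dots,n)$ by following the roots along a loop in $\Omega_0$ based at $\theta^0$.

Fix an input $k$ and a directed tree in $\mathcal G$, rooted at $k$, that spans $\mathcal X_k$. Raise the entries on the edges of this tree from $0$ to $1$, keeping $c=0$. The roots do not move, since $M$ remains triangular after a reordering of the states. Now let the weights $c_i$, $i\in\mathcal X_k$, vary. If $P_i$ is the set of states on the tree path to $i$, including $i$, then (14) becomes

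$$\chi_\theta(s)=\prod_{l=1}^n(s^2-l^2)\Big(1+\sum_{i\in\mathcal X_k}c_i\prod_{l\in P_i}\frac1{l^2-s^2}\Big).$$

The rational functions multiplying the $c_i$ are linearly independent. In a non-trivial combination, a deepest vertex $i$ with non-zero coefficient supplies the only pole at $s=i$. By dimension, they form a basis of the functions

$$\frac{Q(s^2)}{\prod_{l\in\mathcal X_k}(s^2-l^2)},\qquad \deg Q<|\mathcal X_k|.$$

Consequently, the map from these weights to $\chi_\theta(s)/\prod_{l\notin\mathcal X_k}(s^2-l^2)$ is an affine bijection onto the even monic polynomials of degree $2|\mathcal X_k|$.

The roots labelled by $\mathcal X_k$ can therefore be moved along any path while the other roots stay fixed. The configurations in which all $2n$ roots are distinct form a connected set. Choose a path in this set that ends at a prescribed signed permutation of the starting values. The polynomial then returns to its starting value, so $c$ returns to zero. Lowering the tree entries to zero closes the loop.

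This realises every signed permutation of $\mathcal X_k$. By (P), these generate all signed permutations of $\mathcal X$. Hence $\mathcal Z_0$ is connected.

In the same family, a root can be moved off $\{\pm1,\dots,\pm n\}$ while $\boldsymbol\lambda(M)$ stays fixed, and this root can be given any label. Thus none of the functions $\det(\pm\lambda_jI-M)$ vanishes identically on $\mathcal Z_0$. Removing their zeros leaves $\mathcal Z$, which is therefore non-empty and connected. Finally, $\Omega$ is non-empty and is defined by the non-vanishing of a discriminant and a resultant. ∎

### B. Minors of the transfer matrix

For $|K|=|B|$, let $\ell(K,B)$ be the least number of edges in a linking from $K$ onto $B$, with $\ell(K,B)=\infty$ if there is none. The next lemma is a form of the standard path expansion behind [11].

**Lemma 3.** *Let $M=\operatorname{diag}(a)+\varepsilon M_0$ and $N=\varepsilon N_0$, where $M_0$ has zero diagonal and $M_0,N_0$ follow the pattern of $\mathcal G$. If $\ell=\ell(K,B)$ is infinite, then $\det G(s)_{B,K}=0$. Otherwise,*

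$$\det(sI-M)\det G(s)_{B,K}=\varepsilon^{\ell}\sum_{\mathcal L}\pm\, \omega(\mathcal L)\prod_{i\notin\mathcal L}(s-a_i)+\varepsilon^{\ell+1}R,\tag{15}$$

*where $R$ is a polynomial in all the variables. The sum is over the linkings from $K$ onto $B$ with $\ell$ edges, and the product is over the states not on $\mathcal L$. The monomial $\omega(\mathcal L)$ is the product of the entries of $M_0$ and $N_0$ on the edges of $\mathcal L$. Different linkings have different monomials.*

*Proof:* Form the square matrix consisting of the columns of $sI-M$ outside $B$ and the columns of $N$ in $K$. Multiplying it by $(sI-M)^{-1}$ shows that its determinant is, up to sign, the left-hand side of (15).

A non-zero term in the Leibniz expansion selects edges so that one leaves each vertex of $K\cup(\mathcal X\setminus B)$ and one enters each state. These edges form a linking from $K$ onto $B$, together with disjoint cycles that cover the remaining states. A self-loop contributes $s-a_i$, and every other edge contributes a factor $\varepsilon$. The lowest power of $\varepsilon$ thus comes from the shortest linkings completed by self-loops. A linking is determined by its edges, which proves the last claim. ∎

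### C. A plant whose modes attain the bound

**Lemma 4.** *Under Assumption 2, for each $1\le r\le n$ and $A\subseteq\mathcal X$, there is a point of $\mathcal Z$ at which the columns $A$ of $\Gamma^{(r)}$ have rank at least $\kappa_r(A)$.*

*Proof:* We may assume that $A\neq\emptyset$. Consider all families $(K_j,B_j)_{j=1}^r$ in which the sets $B_j\subseteq A$ are pairwise disjoint, $\sum_j|B_j|=\kappa_r(A)$, and $K_j\subseteq\mathcal U$ has size $|B_j|$. Choose one that minimises

$$\ell^\star=\sum_j\ell(K_j,B_j).$$

The minimum is finite by the matroid union theorem. Discard the empty sets and number the others $1,\dots,r'$. Put $B=B_1\cup\dots\cup B_{r'}$ and $B_0=\mathcal X\setminus B$.

**Step 1: Concentrating mode $j$ on $B_j$.** Let $\Xi$ be the set of complex parameters

$$\xi=(\lambda_0,\lambda_1,\dots,\lambda_{r'},M_0,N_0,D_0),$$

where $M_0,N_0$ are as in Lemma 3, $D_0$ is diagonal, and the numbers $\lambda_j^2$ are distinct and non-zero. This set is connected. Put

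$$M=\operatorname{diag}(a)+\varepsilon M_0,\qquad N=\varepsilon N_0,\qquad D=\varepsilon D_0,$$

with $a_i=\lambda_0$ for $i\in B_0$. The equation $\mathcal Hw_j=\lambda_jw_j$ is equivalent to

$$Z_jw_j=0,\qquad Z_j=\begin{bmatrix}\lambda_jI-M&-NN^T\\ D&-\lambda_jI-M^T\end{bmatrix}.\tag{16}$$

Impose (16) for $j=1,\dots,r'$, with $w_{j,i}=1$ for $i\in B_j$. The unknowns are the other entries of the $w_j$ and the numbers $a_i$, $i\in B$. There are $2nr'$ equations and equally many unknowns.

At $\varepsilon=0$, a solution is obtained by taking $a_i=\lambda_j$ for $i\in B_j$ and setting all unknown entries of the $w_j$ to zero. At this solution, the differential of each row of $Z_jw_j$ is as follows:

- for row $i\in B_j$, it is $-da_i$;
- for row $i\in\mathcal X\setminus B_j$, it is $(\lambda_j-a_i)\,dw_{j,i}$;
- for row $n+i$, it is $-(\lambda_j+a_i)\,dw_{j,n+i}$.

All these coefficients are non-zero, so the Jacobian is invertible. The implicit function theorem gives $a$ and the $w_j$ as convergent power series in $\varepsilon$. By local uniqueness, their coefficients are holomorphic functions on all of $\Xi$. The upper half $v_j$ of $w_j$ satisfies

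$$v_{j,i}=1\quad(i\in B_j),\qquad v_{j,i}=O(\varepsilon)\quad(i\notin B_j).\tag{17}$$

Moreover, $\det(\lambda_jI+M)$ has a non-zero limit as $\varepsilon\to0$.

**Step 2: Making the eigenspaces one-dimensional.** Fix $j\geq1$. We show that $\operatorname{adj}Z_j$ is not identically zero in the family just constructed.

Choose a real $\xi$ with $0>\lambda_j>\lambda_l$ for all $l\ne j$. Set all free entries of $M_0$ and $N_0$ equal to $1$, and take $D_0=-I$. For small $\varepsilon>0$, the solution of Step 1 is real, and the off-diagonal entries of $Z_j$ are non-positive.

The matrix $Z_j$ is irreducible. To see this, write $i'=n+i$ and draw an arc from the column index to the row index of each non-zero off-diagonal entry. The arcs are:

- $l\to i$ and $i'\to l'$, for each edge $l\to i$ between distinct states;
- $i\to i'$, for each state $i$;
- $l'\to i$, whenever one input has edges to both $l$ and $i$, including the case $l=i$.

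For $i,l\in\mathcal X_k$, one can go from $i$ to $i'$, follow a path from input $k$ to $i$ backwards through primed indices, return to the unprimed indices, and continue to $l$ and $l'$. All indices belonging to $\mathcal X_k$ are therefore mutually reachable, and (P) gives irreducibility.

Delete from $Z_j$ the rows and columns in $B_j\subseteq\{1,\dots,n\}$. As $\varepsilon\to0$, the remaining matrix tends to a diagonal matrix with positive entries of the forms $\lambda_j-\lambda_l$, $l\ne j$, and $-\lambda_j-\lambda_l$. Its inverse is entrywise non-negative by the Neumann series. The corresponding rows of (16) then give $w_j\ge0$.

For large $\gamma$, the matrix $\gamma I-Z_j$ is non-negative and irreducible, and $w_j$ is a non-negative eigenvector for the eigenvalue $\gamma$. By the Perron–Frobenius theorem [18, Ch. 8], this eigenvalue is simple. Hence $\operatorname{adj}Z_j\ne0$.

It follows that some Taylor coefficient $f_j(\xi)$, with respect to $\varepsilon$, of an entry of $\operatorname{adj}Z_j$ is not identically zero on $\Xi$. The point used to show this depends on $j$. A common point is chosen in Step 4.

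**Step 3: Isolating one term of a minor.** Let $\Delta$ be the minor of $\Gamma^{(r')}$ with columns $B$ and with the rows $K_j$ from block $j$. Laplace expansion gives

$$\Delta=\sum_{(B_1',\dots,B'_{r'})}\pm\prod_{j=1}^{r'}\Big(\det G(-\lambda_j)_{B_j',K_j}\prod_{i\in B_j'}v_{j,i}\Big),\tag{18}$$

where the sum is over the ordered partitions of $B$ with $|B_j'|=|K_j|$.

By Lemma 3 and the minimality of $\ell^\star$, the product of determinants in every term is $O(\varepsilon^{\ell^\star})$. Every partition other than $(B_1,\dots,B_{r'})$ has a further factor $O(\varepsilon)$, by (17). Therefore

$$\Delta=\pm\,\varepsilon^{\ell^\star}\prod_{j}g_j(\xi)+O(\varepsilon^{\ell^\star+1}),$$

where $g_j$ is the coefficient of $\varepsilon^{\ell(K_j,B_j)}$ in $\det G(-\lambda_j)_{B_j,K_j}$. At $\varepsilon=0$, all the numbers $-\lambda_j-a_i$ are non-zero. By (15), $g_j$ is then a sum of distinct monomials in $(M_0,N_0)$ with non-zero coefficients. Thus $g_j$ is not identically zero.

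**Step 4: Moving into $\Omega$.** Since $\Xi$ is connected, there is a $\xi$ at which all the holomorphic functions $f_j$ and $g_j$ are non-zero. For small $\varepsilon\ne0$, we obtain a parameter $\theta^\circ$ at which $\Delta\ne0$ and each $\ker(\lambda_jI-\mathcal H)$ is spanned by $w_j$.

By Lemma 2, there is a sequence in $\Omega$ tending to $\theta^\circ$. Choose eigenvalues along it that tend to $\lambda_1,\dots,\lambda_{r'}$. Their squares are eventually distinct. Along a subsequence, their unit eigenvectors converge. The limits are non-zero multiples of the $w_j$, because the limiting eigenspaces are one-dimensional. The minor $\Delta$ is therefore non-zero at some point of $\Omega$.

Complete the chosen eigenvalues to a point of $\mathcal Z$. Adding the blocks $r'+1,\dots,r$ cannot lower the rank, which is thus at least $|B|=\kappa_r(A)$. ∎

### D. Proof of Theorem 2

Fix $r$ and $A$. By Lemma 3, the columns $S$ of each $\Gamma_j$ have rank at most $\rho(S)$. For every $S\subseteq A$, the columns $A$ of $\Gamma^{(r)}$ consequently have rank at most $|A\setminus S|+r\rho(S)$. Their rank is therefore at most $\kappa_r(A)$ throughout $\mathcal Z$.

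Eigenvectors of simple eigenvalues can be chosen holomorphically near each point of $\mathcal Z$, and their scaling does not affect the rank. The points at which the rank is less than $\kappa_r(A)$ thus form an analytic subset. It is proper by Lemma 4. Since $\mathcal Z$ is connected, this subset has measure zero, and so does its image under the finite covering $\mathcal Z\to\Omega$.

That image is the projection of a set defined by polynomial equations and inequations in $\theta$, the eigenvalues and the eigenvectors. It is constructible by Chevalley's theorem. A constructible set of measure zero lies in the zero set of a non-zero polynomial. Multiply these polynomials over all $r$ and $A$, and include the polynomial from Lemma 2. Let $\pi$ be the squared modulus of the product, restricted to real $\theta$.

Now let $\theta$ be real, with $c>0$ and $\pi(\theta)\ne0$. If $y\neq0$ satisfied $y^TM=\mu y^T$ and $y^TN=0$, then $(y^T,0)$ would be a left eigenvector of $\mathcal H$ for $\mu\in\boldsymbol\lambda(M)$. This is excluded by $\theta\in\Omega$, so $(M,N)$ is controllable.

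The eigenvalues of $\bar M$ are the $n$ stable eigenvalues of $\mathcal H$. They are distinct, and they avoid $-\boldsymbol\lambda(M)$ because $\chi_\theta$ is even. Every ordering of them gives a point of $\mathcal Z$. This proves (i).

By Lemma 1, the complexified kernel of $W_s$ is $\ker\Gamma^{(r)}$, formed from the excited modes. The same is true of $W_h$ under (6). Its dimension is $n-\kappa_r=\nu_r$, which proves (ii). ∎

**Remark 3.** Connectedness cannot be omitted. If $M$ and $N$ are both diagonal, then $r^\star=1$. However, each mode is generically supported on a single state, so all $n$ modes are needed.

### E. Analysis for different kinds of trajectories

Throughout this subsection, the hypotheses of Theorem 2 hold and $\pi(\theta)\neq0$. The statements concern the soft-constrained method, and also the hard-constrained method under (6).

**Case 1: Few excited modes.** Some weights may be recovered even when the full problem is not solvable.

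**Corollary 1.** *A trajectory with $r$ modes leaves $c_i$ undetermined if and only if $i$ belongs to every set $S$ that maximises $|S|-r\rho(S)$.*

*Proof:* By Theorem 2(i), the kernel vectors with $\delta_i=0$ form a space of dimension $\nu_r(\mathcal X\setminus\{i\})$. The weight $c_i$ is determined exactly when this equals $\nu_r$, that is, when some maximising set omits $i$. ∎

**Case 2: Arbitrary initial states.** The distinction in [5] between over-damped and under-damped systems extends as follows.

**Corollary 2.** *The IOC problem is solvable for every $x_0\ne0$ if and only if either $r^\star=1$, or $r^\star=2$ and $\bar M$ has no real eigenvalue.*

*Proof:* The least value of $r$ over real $x_0\ne0$ is one if $\bar M$ has a real eigenvalue, and two otherwise. Apply Theorem 2(ii). ∎

**Case 3: Late observation.** Almost every initial state excites all $n$ modes, and the IOC problem is then solvable because $r^\star\le n$. The faster modes nevertheless fade from the data, and the graph determines how much information goes with them.

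**Theorem 3.** *Fix $x_0$, and order its $r$ excited eigenvalues so that $\operatorname{Re}\lambda_1\ge\dots\ge\operatorname{Re}\lambda_r$. Let $\sigma_1(t_0)\ge\dots\ge\sigma_n(t_0)$ be the eigenvalues of $W_s$, or of $W_h$ under (6). For $1\le j\le r$ and $\kappa_{j-1}<h\le\kappa_j$,*

$$\sigma_h(t_0)\asymp e^{2\operatorname{Re}(\lambda_j)t_0},\qquad t_0\ge0.$$

*In particular, if $r\ge r^\star$, the condition number satisfies $\sigma_1/\sigma_n\asymp e^{2\operatorname{Re}(\lambda_1-\lambda_{r^\star})t_0}$.*

*Proof:* Keeping the first $j$ terms in (12) bounds the quadratic form below by a constant times $e^{2\operatorname{Re}(\lambda_j)t_0}\|\Gamma^{(j)}\delta\|^2$. The fixed matrix $\Gamma^{(j)}$ has rank $\kappa_j\ge h$, which gives the lower bound on $\sigma_h$.

The subspace $\ker\Gamma^{(j-1)}$, taken to be $\mathbb C^n$ when $j=1$, has codimension $\kappa_{j-1}\le h-1$. On it, the form is at most a constant times $e^{2\operatorname{Re}(\lambda_j)t_0}\|\delta\|^2$. The Courant–Fischer theorem gives the upper bound. The last statement follows from $\kappa_1\geq1$ and $\kappa_{r^\star-1}<n=\kappa_{r^\star}$. ∎

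## V. Examples

The following three examples are evaluated exactly.

**Example 1:** Let all entries of $M$ and $N$ be free. Then $\rho(S)=\min(|S|,m)$, so

$$\nu_r=\max(0,n-rm),\qquad r^\star=\lceil n/m\rceil.$$

For $n=2$ and $m=1$, one mode fails and two modes generically suffice. This recovers the single-mode failure in [5], and proves the under-damped observation made there for generic parameters.

**Example 2:** Let $M$ be tridiagonal of order $n\ge4$, with two inputs that each act on one state. Take generic parameters.

(i) If the inputs act on states $1$ and $n$, then $\rho(S)=\min(|S|,2)$ and $r^\star=\lceil n/2\rceil$.

(ii) If they act on states $1$ and $2$, every path from an input to $S=\{2,\dots,n\}$ meets state $2$. Hence $\nu_r=\max(0,n-1-r)$ and $r^\star=n-1$. By Corollary 1, a trajectory with fewer than $n-1$ modes determines $c_1$ and no other weight.

For $n=10$, the count $rm\ge n$ suggests five modes in both cases. Five modes suffice in (i), whereas in (ii) they leave a four-dimensional family of weights. If all modes are excited, the smallest eigenvalue of $W_s$ decays with the fifth slowest mode in (i) and with the ninth slowest in (ii).

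**Example 3:** Genericity is needed even for two states. Consider the controllable pair

$$M=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad N=\begin{bmatrix}1\\1\end{bmatrix},\qquad G(s)=\frac1{s^2+1}\begin{bmatrix}s+1\\ s-1\end{bmatrix}.$$

Equation (14) gives $\chi_\theta(s)=(s^2+1)^2+(c_1+c_2)(1-s^2)$. With one input, the closed-loop polynomial determines the gain, so the gain depends only on $c_1+c_2$. For $c_1+c_2=3$, the closed-loop polynomial is $s^2+\sqrt5\,s+2$. The system is under-damped and every non-zero trajectory excites two modes, yet no method can separate $c_1$ from $c_2$.

## VI. Conclusion

For a generic connected network in which every state has a self-loop and is reachable from an input, recovery of diagonal state weights depends on the trajectory only through the number of excited modes. The threshold is the least number of linked sets into which the states can be partitioned, and it is computable by maximum flow. Below the threshold, the graph gives the dimension of the ambiguity and the weights that it affects. Above it, the graph selects the modes that govern the conditioning on late data. The soft and hard-constrained methods share these properties under the convergence condition (6).

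The necessary condition holds for every controllable plant. Sufficiency has been proved for known diagonal input weights and independently free diagonal entries of $M$. The exact thresholds for unknown input weights, and for patterns without self-loops, are not settled here.
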